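# Risk Aversion under Heterosynaptic Learning: An Exact Criterion for Generalizing Bees with Logistic Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

A forager who values each flower by her recent visits to it tends to avoid variable flowers. The learning rules that Niv, Joel, Meilijson and Ruppin (2002) evolved in simulated bees are more general: they are heterosynaptic, so a surprise at one flower also changes the value of the other. We ask which of these rules guarantee risk aversion, in a trial-by-trial model with logistic choice between a constant and a variable flower. Let $a\in(0,1]$ be the effective learning rate, and $\kappa\in[0,1)$ the fraction of each correction passed to the unvisited flower. We prove that the bee almost surely prefers the constant flower in the long run, for every bounded fair gamble and every logistic slope, if and only if her Hebb rule factors into a presynaptic and a postsynaptic term and $a\kappa(1+\kappa)\le1$. For one-trial learning the critical fraction is $(\sqrt5-1)/2$. A factorizing rule beyond this boundary, with a steep choice function, can send almost all visits to a flower that is nearly always empty and is worse on average. Faster learning can therefore turn risk aversion into gambling.

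## 1 Introduction

In reinforcement learning (RL), an animal's estimates determine what it samples, and what it samples determines which estimates are corrected. An underrated food source is seldom visited and stays underrated, whereas an overrated one is soon exposed. This asymmetry, the "hot stove effect", produces risk aversion without a nonlinear utility for reward (March, 1996; Denrell & March, 2001).

Bee foraging is a standard setting for the effect. Bumblebees prefer a constant nectar source to a variable one of equal mean (Real, 1991). Building on the network model of Montague, Dayan, Person and Sejnowski (1995), Niv et al. (2002) evolved the coefficients of a general Hebb rule, and found the same preference in the evolved bees. They proved that it follows from the learning dynamics and grows with the learning rate. Their proof treats the monosynaptic rule, in which only the weight of the visited flower changes. The evolved rules change both weights, and the authors expected the conclusion to hold for error-driven Hebbian learning in general. This leaves a question: **which heterosynaptic Hebb rules actually guarantee risk aversion?**

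The closest later work is that of Denrell (2005, 2007), who analyzed the long-run behavior of recency-weighted learners with logistic choice. The second paper also shows that negatively skewed payoffs, or information about forgone payoffs, can favor risk taking in related models. Oyarzun and Sarin (2013) characterized learning rules that, in expectation, shift probability towards safer actions. Haupt and Narayanan (2022) proved risk aversion for $\varepsilon$-greedy learning with sample averages, and Denrell (2024) extended the hot stove effect to adaptively chosen sample sizes. We know of no corresponding result for rules in which one prediction error moves both estimates. The monosynaptic argument does not apply to them. It requires that the constant flower have a constant weight, and that the other weight be frozen between visits.

Two heterosynaptic effects should be kept apart. By *generalization* we mean that part of the correction made to the visited flower's weight is also made to the other weight. By *drift* we mean a change in the unvisited weight that remains even when the visited weight needs no correction. Under logistic choice, we show that the guarantee of risk aversion survives non-negative generalization up to an exact threshold, and survives no drift at all.

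Section 2 defines the model, and Section 3.1 states the classification. Sections 3.2 and 3.3 describe the two sides of the threshold, Section 3.4 treats drift, and Section 3.5 shows that the criterion does not extend to negative generalization. Section 4 discusses the results. All proofs are in the Appendix.

## 2 The Model

On each trial a bee visits a constant flower (c), which yields $r$, or a variable flower (v), which yields $r+X$. The values of $X$ are independent, identically distributed and bounded. The field is *fair* if $X$ is non-constant and $EX=0$.

The bee has synaptic weights $W_v$ and $W_c$. She chooses (v) with probability $p(\Delta)$, where $\Delta=W_v-W_c$. Unless stated otherwise, $p$ is logistic with slope $\beta>0$:

$$p(\Delta)=\frac1{1+e^{-\beta\Delta}}.\tag{1}$$

On receiving a reward $R$ she computes the prediction error $P=R-W_{\rm chosen}$. Each weight then changes by

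$$\eta\,[A\,VP+B\,V+C\,P+D],\tag{2}$$

where $\eta>0$, and the presynaptic input $V$ is $-1$ for the chosen flower and $0$ for the other. This is the landing rule of Niv et al. (2002, equations 3–6). As in their mathematical analysis, we summarize the flight by a choice function, keep the reward contingencies fixed, and do not clip the weights.

Define the effective learning rate, the generalization and the drift by

$$a=\eta(C-A),\qquad \kappa=\frac{C}{C-A},\qquad d=\eta\,\frac{BC-AD}{C-A}.$$

**We assume throughout that $0<a\le1$ and $|\kappa|<1$**, and write $\lambda=a(1-\kappa^2)$. Subtract $r+\eta(D-B)/a$ from $W_v$ and $W_c$, and call the results $u$ and $y$. Then $\Delta=u-y$, and (2) becomes

$$
\begin{aligned}
\text{visit to (v):}\quad&u'=u+a(X-u),&&y'=y+\kappa a(X-u)+d,\\
\text{visit to (c):}\quad&y'=(1-a)y,&&u'=u-\kappa ay+d.
\end{aligned}\tag{3}
$$

The monosynaptic rule has $\kappa=d=0$. The drift vanishes exactly when $AD=BC$, that is, when the bracket in (2) equals $(AV+C)(P+B/A)$. We then say that the rule *factorizes*. This is the product form familiar from covariance rules (Sejnowski, 1977).

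Let $f_v(N)$ be the fraction of the first $N$ visits made to (v). A rule is *risk averse under $p$* if, in every fair field and from all initial weights,

$$\limsup_{N\to\infty}f_v(N)<\tfrac12\quad\text{almost surely}.$$

It is *universally risk averse* if this holds under (1) for every $\beta>0$. By Fatou's lemma, one fair field with $\liminf Ef_v(N)>\frac12$ rules out risk aversion.

## 3 Results

### 3.1 Classification of the Learning Rules

**Theorem 1.** *Let $0<a\le1$ and $0\le\kappa<1$. The rule (2) is universally risk averse if and only if*

$$AD=BC\qquad\text{and}\qquad a\kappa(1+\kappa)\le1.$$

In the original coefficients the inequality reads $\eta C(2C-A)\le C-A$. It always holds when $a\le\frac12$. It holds for every $a\le 1$ exactly when $\kappa\le(\sqrt5-1)/2\approx0.618$. Theorem 1 follows by combining Theorems 2(i), 3 and 4 below.

### 3.2 Persistence of Risk Aversion

**Theorem 2.** *Let $d=0$.*

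*(i) If $\kappa\ge0$ and $a\kappa(1+\kappa)\le1$, the rule is universally risk averse.*

*(ii) If $\kappa>0$ and $a(1+\kappa)\le1$, the rule is risk averse under every increasing $p:\mathbb R\to(0,1)$ such that $p(\Delta)+p(-\Delta)=1$ and $1/p$ is strictly convex.*

Convexity of $1/p$ is the hypothesis that Niv et al. used for the monosynaptic rule. Thus, on the smaller range in (ii), the result does not depend on the logistic form.

A change of variables shows what generalization does. For $d=0$ and $\kappa\ne0$, put $w=u-y/\kappa$. Then (3) becomes

$$
\begin{aligned}
\text{visit to (v):}\quad&u'=(1-a)u+aX,&&w'=w,\\
\text{visit to (c):}\quad&u'=(1-a\kappa^2)u+a\kappa^2w,&&w'=(1-\lambda)w+\lambda u,
\end{aligned}\tag{4}
$$

with $\Delta=(1-\kappa)u+\kappa w$. The bee in effect holds two memories of the variable flower. The first, $u$, is corrected by visiting that flower. The second, $w$, is copied from the first during visits to the *constant* flower, and visits to (v) leave it unchanged. For $\kappa>0$, a low $u$ persists because it keeps her away from (v), and a high $w$ persists because it keeps her away from (c). **Generalization thus creates a second hot stove effect, opposed to the first.**

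### 3.3 Emergence of Gambling

Beyond the threshold, the second effect can dominate completely.

**Theorem 3.** *Let $d=0$, $\kappa>0$ and $a\kappa(1+\kappa)>1$, and put $\gamma=\kappa\lambda-(1-\kappa)>0$. There are $r_0>0$ and an integer $k$, depending only on $a$ and $\kappa$, with the following property. Suppose that (c) yields $r\in(0,r_0]$, and that (v) yields $1$ with probability $\varepsilon\in(0,1)$ and is otherwise empty. Then under (1), from any initial weights,*

$$\liminf_{N\to\infty}f_v(N)\ \ge\ 1-4(2/\varepsilon)^k e^{-\beta\gamma/4}\quad\text{almost surely}.$$

The field is fair when $\varepsilon=r$. We may also take $\varepsilon$ far smaller than $r$. With a steep enough choice function, the bee then spends almost all of her visits on a flower that is nearly always empty and yields far less on average.

The threshold has a simple interpretation. Suppose that a windfall raises $u$ to $h$ while $w=0$. Through generalization, the bee now expects too much of the constant flower. With probability about $e^{-\beta(1-\kappa)h}$ she visits it and is disappointed, which sets $w=\lambda h$. After $u$ has relaxed, she still favors (v) by about $\kappa\lambda h$, and stays there for about $e^{\beta\kappa\lambda h}$ trials. The length of this episode outweighs its rarity when $\kappa\lambda>1-\kappa$, which is the inequality $a\kappa(1+\kappa)>1$. Theorem 2(i) shows that no fair gamble, however constructed, succeeds below this threshold.

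Neither $\kappa$ nor the condition $AD=BC$ involves $\eta$. Fix a factorizing rule with $\kappa>(\sqrt5-1)/2$. By Theorem 3 there are a fair field and a slope for which the bee with $a=1$ makes over 99% of her visits to (v). With the same field and slope, a bee with $a\le1/[\kappa(1+\kappa)]$ makes fewer than half. **The ordering of risk aversion by learning rate therefore does not extend to heterosynaptic rules.**

### 3.4 Drift and the Exploration/Exploitation Tradeoff

Negative drift weakens the neglected flower and promotes exploitation. Positive drift strengthens it and promotes exploration. Both destroy universal risk aversion, for different reasons.

**Theorem 4.** *Let the choice function be (1), with arbitrary initial weights.*

*(i) If $d<0$, then in every field the bee has a positive probability of visiting only (v).*

*(ii) If $d>0$, put $J=d/\lambda$ and $\varepsilon=\beta^{-5}$. Consider the fair field in which $X=J$ with probability $\varepsilon$, and $X=-\varepsilon J/(1-\varepsilon)$ otherwise. As $\beta\to\infty$ through the integers, every limit point of the sequence $Ef_v(N)$ equals*

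$$\tfrac12+\tfrac{\varepsilon}{8}+o(\varepsilon).$$

Part (i) describes lock-in, which need not reflect any liking for risk. In part (ii), the drift makes the bee alternate between the flowers, and the small losses almost never disturb her. A prize of size $J$ leaves the weights essentially equal. She then starts afresh with no bias, having just made an unmatched visit to (v).

### 3.5 Negative Generalization

The inequality $a\kappa(1+\kappa)\le1$ holds automatically for $-1<\kappa<0$, but there it is not sufficient.

**Proposition 5.** *The rule with $a=1$, $\kappa=-4/5$ and $d=0$ is not universally risk averse.*

The attractive gamble is now one with a rare loss. We have not determined the boundary for factorizing rules with $\kappa<0$. These are the only rules with $0<a\le1$ and $|\kappa|<1$ that Theorems 1 and 4 leave unclassified.

## 4 Discussion

Error-driven Hebbian learning does not by itself imply risk aversion. In the model studied here, with non-negative generalization, it does so exactly when the rule factorizes and $a\kappa(1+\kappa)\le1$. Rewards enter linearly on both sides of this boundary. Hence a strong attraction to long shots, like an aversion to variance, can arise from learning alone.

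The two bees whose coefficients Niv et al. report in their Figure 5 illustrate the criterion. The "exploiting" bee has $\kappa\approx0.23$, well below the threshold. Her coefficients give $BC/A\approx-0.044$, against a reported $D=-0.04$, so her rule agrees with a factorizing one to the published precision. Rounded values cannot, of course, establish an exact equality. The "exploring" bee has $BC-AD\approx0.29$, and her rule falls under Theorem 4(ii) with $J\approx0.26$.

These results do not contradict the simulations, which tested particular gambles over 100 trials. Our statements concern long-run frequencies and all fair gambles. The preference constructed in Theorem 4(ii) is small, and the one in Theorem 3 rests on episodes whose length is exponential in the slope.

The case $d=0$ also applies outside the bee model. Consider a linear predictor trained by the delta rule on two stimuli, whose feature vectors have equal length and cosine $\kappa$. Every change in the prediction for one stimulus changes the other prediction by $\kappa$ times as much, which is exactly (3). Theorems 2 and 3 therefore relate the risk attitude of such a learner to the similarity of its options. They suggest an experiment in which the rewards are held fixed and the two flower colors are made progressively more alike.

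## APPENDIX

## Mathematical Analysis: The Boundary of Risk Aversion

Let $s_n=1$ if trial $n$ is a visit to (v), and $s_n=-1$ otherwise. Let $U_n$ be the state before that trial, and $E_n$ the expectation given the preceding history. We use the standard method of test functions and Poisson's equation (Meyn & Tweedie, 1993). We also use the strong law for martingale differences with uniformly bounded variances, which says that their averages tend to zero almost surely.

### A.1 Two Lemmas for Rules without Drift

**Lemma 1:** *Let $d=0$ and $\kappa\neq0$. While the values of $X$ lie in a closed interval $I$, the quantity $\delta=\max\{\operatorname{dist}(u,I),\operatorname{dist}(w,I)\}$ does not increase. A visit to (v) followed by a visit to (c) multiplies it by at most $1-a\lambda$.*

**Proof:** Every update in (4) is a convex combination, and the distance to $I$ is a convex function. After a visit to (v), $\operatorname{dist}(u,I)\le(1-a)\delta$. A following visit to (c) gives this $u$ the weight $\lambda$ in $w'$, and the weight $1-a\kappa^2\ge\lambda$ in $u'$. ∎

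Thus for $d=0$ the state stays in a compact set. When $\kappa=0$ this is immediate from (3).

**Lemma 2:** *Let $d=0$ and let the field be fair. Suppose that $F$ and $\psi\ge0$ are continuous functions of the state with*

$$E_n[s_n+F(U_{n+1})-F(U_n)]\le-\psi(U_n),\tag{5}$$

*and that $\psi$ has at most one zero on each line $\kappa u-y=\text{const}$. Then $\limsup f_v(N)<\frac12$ almost surely.*

**Proof:** A visit to (v) moves the state along such a line, to a point that is non-constant because $X$ is. The expected value of $\psi$ after the visit is therefore positive. By continuity and compactness it is at least some $c>0$. With $G=F-\psi$, inequality (5) gives

$$E_n\big[s_n+c\,1_{\{s_n=1\}}+G(U_{n+1})-G(U_n)\big]\le0.$$

All terms are bounded, so the strong law gives $\limsup\,[(2+c)f_v(N)-1]\le0$. ∎

### A.2 Proof of Theorem 2

**Part (i).** Multiplying $X,u,y$ by $\beta$, we may take $\beta=1$. Put

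$$z=\kappa u-y,\qquad b=1-\kappa,\qquad q=\kappa\lambda.$$

The hypothesis is $q\le b$. We have $\Delta=z+bu$. A visit to (v) leaves $z$ fixed, and a visit to (c) replaces it by $z+\lambda y=(1-\lambda)z+qu$. Define

$$M(z)=b+\kappa e^{-\lambda z},\qquad H(z)=\int_0^z\Big[\frac\kappa\lambda M(t)+\frac\lambda a\,te^{-\lambda t}\Big]dt,$$

$$F=\frac{uM(z)}a+H(z)+\frac{e^z}\lambda.$$

Since $EX=0$, a visit to (v) changes $F$ by $-uM(z)$ on average.

For a visit to (c), interpolate the step by $u_\tau=u-\tau a\kappa y$ and $z_\tau=z+\tau\lambda y$, for $0\le\tau\le1$. Since $\kappa u_\tau-z_\tau=(1-\tau a)y$,

$$\frac{d}{d\tau}\Big[\frac{u_\tau M(z_\tau)}a+H(z_\tau)\Big]
=-\frac{\lambda^2}a e^{-\lambda z_\tau}\,y\,(\kappa u_\tau-z_\tau)
=-\frac{\lambda^2}a e^{-\lambda z_\tau}(1-\tau a)y^2\le0.$$

So this visit changes $F$ by at most $(e^{(1-\lambda)z+qu}-e^z)/\lambda$.

Combining the two cases and using $p(\Delta)=p(-\Delta)e^{z+bu}$, we obtain (5) with $\psi=p(-\Delta)\,e^z\,\varphi_z(u)$, where

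$$\varphi_z(u)=e^{bu}\big(uM(z)-1\big)+e^{-z}+\frac{1-e^{qu-\lambda z}}\lambda.$$

By convexity $e^{-\lambda z}\le1-\lambda+\lambda e^{-z}$, which says that $\varphi_z(0)\ge0$. Moreover,

$$\varphi_z'(u)=bM(z)\,u\,e^{bu}+\kappa e^{-\lambda z}\big(e^{bu}-e^{qu}\big).$$

As $\kappa\ge0$ and $q\le b$, this derivative is positive for $u>0$ and negative for $u<0$. Hence $\psi\ge0$, with strict inequality for $u\ne0$, and Lemma 2 applies.

**Part (ii).** The function $1/p$ is decreasing and strictly convex, hence continuous, and equals $2$ at $0$. So there is $m\ge0$ with $1/p(\Delta)>2-m\Delta$ for all $\Delta\ne0$. Let $\rho(t)=p(t)/p(-t)$, an increasing function. In the coordinates (4), define

$$F=\frac m\lambda\big[(1-\kappa^2)u+\kappa^2w\big]+\frac{m\kappa}\lambda\int_0^w\rho(t)\,dt.$$

A visit to (v) changes $F$ by $-mu$ on average. A visit to (c) leaves the square bracket unchanged, and satisfies

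$$w'-w=\lambda(u-w),\qquad \Delta-w=(1-\kappa)(u-w).$$

The hypothesis is $\lambda\le1-\kappa$, so $w'$ lies between $w$ and $\Delta$. In either order of these points, $\int_w^{w'}\rho\le\rho(\Delta)(w'-w)$. The change in $F$ is thus at most

$$m\kappa\rho(\Delta)(u-w)=m\rho(\Delta)(u-\Delta).$$

The left side of (5) is therefore at most

$$p(\Delta)(1-mu)-p(-\Delta)+m\,p(\Delta)(u-\Delta)=-p(\Delta)\Big[\frac1{p(\Delta)}-2+m\Delta\Big].$$

This is negative unless $\Delta=0$, and Lemma 2 applies again. ∎

### A.3 Proof of Theorem 3

Choose $k\ge1$ with $2(1-a)^k\le\gamma/8$, and put

$$r_0=\min\Big\{\frac{\gamma}{8(2k+3)},\ \frac{1-\kappa}2\Big\}.$$

Here $X\in\{-r,1-r\}$. The state is bounded, so both choice probabilities are bounded below, and both flowers are almost surely visited infinitely often. By Lemma 1, $(u,w)$ enters the square $[-2r,1]^2$ and stays there. We may therefore start in this square, where $\Delta\ge-2r$.

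Let $\mathcal G_j$ be the history through the $j$th visit to (c), and $w_j$ the value of $w$ after it. Let $\ell_j$ be the number of visits to (v) before the next visit to (c). During these trials $w=w_j$, so $\Delta\ge\kappa w_j-2r$. Comparison with a geometric variable gives

$$E[\ell_j\mid\mathcal G_j]\ge e^{\beta(\kappa w_j-2r)}.\tag{6}$$

We claim that

$$E[\ell_j+\ell_{j+1}\mid\mathcal G_j]\ \ge\ \Lambda:=\tfrac12(\varepsilon/2)^ke^{\beta\gamma/4}.\tag{7}$$

If $\kappa w_j\ge\gamma/2$, this follows from (6).

Otherwise, consider the event that the next $k$ trials are rewarded visits to (v), and the following trial is a visit to (c). We have $p(-t)\ge\frac12e^{-\beta t}$ for $t\ge0$. Before the last of these trials, $\Delta$ is at most $\kappa w_j+1-\kappa$, which is non-negative. So the event has conditional probability at least

$$\Big(\frac\varepsilon2e^{-2\beta r}\Big)^k\cdot\frac12e^{-\beta(\kappa w_j+1-\kappa)}.$$

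On this event, $u\ge1-r-\gamma/8$ just before the visit to (c). Since $\lambda\kappa w_j\le\gamma/2$ and $\kappa\lambda\le1$,

$$\kappa w_{j+1}=\kappa w_j-\lambda\kappa w_j+\kappa\lambda u\ \ge\ \kappa w_j+\kappa\lambda-r-\tfrac58\gamma.$$

Applying (6) at $j+1$ gives

$$E[\ell_{j+1}\mid\mathcal G_j]\ge\tfrac12(\varepsilon/2)^k\exp\Big(\beta\big[\tfrac38\gamma-(2k+3)r\big]\Big)\ge\Lambda,$$

which proves (7).

Since $\Delta\le1$, each $\ell_j$ is conditionally dominated by a fixed geometric variable. The strong law, applied to consecutive pairs, yields $\liminf(\ell_1+\dots+\ell_j)/j\ge\Lambda/2$. The upper limiting frequency of visits to (c) is therefore at most $2/\Lambda$. ∎

### A.4 Proof of Theorem 4

**Part (i).** While only (v) is visited, $u$ stays bounded and $z=\kappa u-y$ increases by $|d|$ on each trial. After $n$ such trials, $\Delta=z+(1-\kappa)u\ge n|d|-c$ for a constant $c$. The probability of never visiting (c) is at least $\prod_{n\ge0}p(n|d|-c)$, which is positive.

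**Part (ii).** We first study a bee who has $X\equiv0$ and always chooses the larger weight. Give the $(u,y)$ plane the inner-product norm

$$\|(u,y)\|^2=u^2-2\kappa uy+y^2.$$

Let $\sigma$ be the isometry that exchanges the coordinates. Let $U^*$ be $U$ with its coordinates in decreasing order, and let $g(u,y)=u-y$. A visit to (v) with $X=0$ is the affine map

$$L(u,y)=\big((1-a)u,\ y-\kappa au+d\big),$$

and a visit to (c) is $\sigma L\sigma$. The sorted weights of this bee follow the map $\Phi(Q)=(LQ)^*$ on the half-plane $g\ge0$. Put

$$\omega=\frac d{a(1+\kappa)},\qquad Z=\big(\omega,(1-a)\omega\big).$$

Then $LZ=\sigma Z$. So $Z$ is a fixed point of $\Phi$, and represents strict alternation.

**Lemma 3:** *(a) The maps $L$, $U\mapsto U^*$ and $\Phi$ are 1-Lipschitz.*

*(b) There are $\zeta,K>0$ such that $\|\Phi Q-Z\|\le\max\{\|Q-Z\|-\zeta,\ K\}$.*

*(c) $\Phi^nQ\to Z$ exponentially fast, uniformly on bounded sets.*

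**Proof:** With $\alpha=a(2-a)(1-\kappa^2)>0$, direct expansion gives

$$\|LU-LU'\|^2=\|U-U'\|^2-\alpha(U_1-U_1')^2,$$

$$\|U-\sigma U'\|^2=\|U-U'\|^2+2(1+\kappa)\,g(U)\,g(U').$$

These identities imply (a). Since $LZ=\sigma Z$ and $g(Z)=d/(1+\kappa)$, they also give

$$\|Q-Z\|^2-\|\Phi Q-Z\|^2=\alpha(Q_1-\omega)^2+2d\max\{g(LQ),0\}.\tag{8}$$

Now $g(LQ)=g(Q)-a(1-\kappa)Q_1-d$. Also $g(Q)\ge0$, and $(Q_1,g(Q))$ are linear coordinates. So the right side of (8) is at least $c_1\|Q-Z\|-c_2$ for some $c_1,c_2>0$. This gives (b), with $K=2c_2/c_1$ and $\zeta=c_1/4$.

Summing (8) along an orbit shows that its first coordinate tends to $\omega$. One coordinate of $\Phi Q$ is $(1-a)Q_1$. As $(1-a)\omega<\omega$, along the orbit this is eventually the second coordinate. So the orbit tends to $Z$. The distances to $Z$ are non-increasing, and by Dini's theorem the convergence is uniform on bounded sets. On a small ball around $Z$, $\Phi$ is the affine map $\sigma L$. All orbits in this invariant ball converge to $Z$, so the linear part has spectral radius below 1. This proves (c). ∎

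We return to the stochastic bee, and put $T=\beta$. The estimates below hold for large $\beta$, uniformly over all sufficiently late trials. Their constants do not depend on $\beta$.

*Step 1: the weights are rarely large.* Let $Q_n=U_n^*$ and $\nu_n=\|Q_n-Z\|$. Let $\xi_n=|\Delta_n|$ if the bee chooses the smaller weight, and $\xi_n=0$ otherwise. Draw $X_n$ on every trial, using it only if $s_n=1$. Since $\|Q-\sigma Q\|\le2g(Q)$ and $\|(1,\kappa)\|\le1$, Lemma 3(a) gives

$$\|Q_{n+1}-\Phi Q_n\|\le e_n:=2\xi_n+|X_n|\,1_{\{s_n=1\}}.\tag{9}$$

By Lemma 3(b), $Y_n=(\nu_n-K-\zeta)^+$ satisfies $Y_{n+1}\le(Y_n+e_n-\zeta)^+$.

Take $\theta=J^{-1}\log(1/\varepsilon)$. For large $\beta$ we have $Ee^{\theta|X|}\le3$ and

$$E_ne^{2\theta\xi_n}\le1+e^{(2\theta-\beta)|\Delta_n|}\le2.$$

As $X_n$ is independent of the choice and of the past,

$$Ee^{\theta Y_{n+1}}\le1+6e^{-\theta\zeta}Ee^{\theta Y_n}\le1+\tfrac12Ee^{\theta Y_n}.$$

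Eventually, then, $Ee^{\theta Y_n}\le3$. With $K'=K+\zeta+2J$, Markov's inequality gives

$$\Pr(\nu_n>K')\le3\varepsilon^2.\tag{10}$$

*Step 2: between prizes the bee alternates.* Trial $n$ is a *prize* if $s_n=1$ and $X_n=J$. It is a *blunder* if $\xi_n>\beta^{-1/2}$, which has conditional probability at most $e^{-\sqrt\beta}$. It is *quiet* if $\nu_{n-T}\le K'$ and none of the preceding $T$ trials is a prize or a blunder. By (10), a trial fails to be quiet with probability $O(T\varepsilon)$.

Fix a ball around $Z$ on which $g(Q)\ge g(Z)/2$ and $g(LQ)\le-g(Z)/2$. Consider the $T$ trials before a quiet trial $n$. On them $e_m=O(\beta^{-1/2})$. By (9) and Lemma 3, after a number of these trials that does not depend on $\beta$, the sorted state lies in the concentric ball of half the radius.

Inside the larger ball, any choice of the smaller weight would be a blunder, so there $e_m\le2\varepsilon J$. Since $T\varepsilon\to0$, the state stays in that ball up to trial $n$. Lemma 3(a,c) now gives

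$$\nu_n=O(T\varepsilon)=O(\beta^{-4})\quad\text{on quiet trials}.\tag{11}$$

Put $h_n=(s_n+s_{n+1})/2$. Suppose that $n$ is quiet and is not a prize, and that neither $n$ nor $n+1$ is a blunder. Then the bee switches flowers, and $h_n=0$. Let $j_n$ be the number of prizes among trials $n-T,\dots,n$. It follows that

$$
\begin{aligned}
E|h_n-j_nh_n|&\le\Pr(h_n\ne0,\ j_n=0)+E(j_n-1)^+\\
&\le3\varepsilon^2+(T+2)e^{-\sqrt\beta}+(T+1)^2\varepsilon^2=o(\varepsilon).
\end{aligned}\tag{12}
$$

*Step 3: a prize adds half a visit to the lead of (v).* Let $I_m$ indicate a prize on trial $m$, and put

$$S_m=\sum_{n=m}^{m+T}h_n=\tfrac12s_m+s_{m+1}+\dots+s_{m+T}+\tfrac12s_{m+T+1}.$$

Suppose that $m$ is a quiet prize and not a blunder. By (11), $U_{m+1}$ lies within $O(\beta^{-4})$ of

$$Z^\circ=\sigma Z+aJ(1,\kappa).$$

The choice of $J$ gives $g(Z^\circ)=-a\omega+aJ(1-\kappa)=0$.

Compare the bee with an auxiliary bee who starts at $Z^\circ$, uses (1), and has $X\equiv0$. By symmetry, the auxiliary bee has $Es_n=0$ on every trial. During the next $T+1$ trials, as long as the choices agree and no prize occurs, the two states differ by $O(\beta^{-4})$, by Lemma 3(a). Their choice probabilities then differ by $O(\beta^{-3})$. So the choices can be coupled to agree on all these trials, except with probability $O(\beta^{-2})$. The conditional mean of $S_m$ is therefore $\frac12+O(1/\beta)$.

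Prizes that are blunders or are not quiet have probability $O(T\varepsilon^2)$, and $|S_m|\le T+1$. Hence

$$E[I_mS_m]=\tfrac\varepsilon2\Pr(s_m=1)+o(\varepsilon).\tag{13}$$

Finally, up to terms bounded in $N$,

$$\sum_{n\le N}s_n=\sum_{n\le N}h_n,\qquad \sum_{n\le N}j_nh_n=\sum_{m\le N}I_mS_m.$$

By (12) and (13), every limit point $f$ of $Ef_v(N)$ satisfies $2f-1=\varepsilon f/2+o(\varepsilon)$. Thus $f=\frac12+\frac\varepsilon8+o(\varepsilon)$. ∎

### A.5 Proof of Proposition 5

Take $\beta=1$ and start at $u=w=0$. Let $X=-e$ with probability $\varepsilon\le\frac12$, and $X=\varepsilon e/(1-\varepsilon)$ otherwise, where $e=2.718\ldots$. The field is fair, and $(u,w)$ stays in $[-e,e]^2$.

Write $x=(1-\kappa^2)u+\kappa^2w$. By (4), a visit to (v) leads to $(X,w)$ and a visit to (c) leads to $(x,x)$. Define the smooth functions

$$G(w)=\sum_{j\ge0}\big[\exp(\kappa^{2j+1}w)-\exp(-\kappa^{2j+2}w)\big],$$

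$$F(u,w)=p(\Delta)\,[1+G(w)]+p(-\Delta)\,[G(x)-e^{-x}].$$

From $G(w)=e^{\kappa w}-e^{-\kappa^2w}+G(\kappa^2w)$ we get $F(0,w)=G(w)$. Direct substitution gives $F(x,x)-1=G(x)-e^{-x}$. Therefore

$$
\begin{aligned}
E_n[s_n+F(U_{n+1})-F(U_n)]&=p(\Delta)\,[EF(X,w)-F(0,w)]\\
&=\varepsilon\,p(\Delta)\,\Omega(w)+O(\varepsilon^2),
\end{aligned}\tag{14}
$$

where $\Omega(w)=F(-e,w)-F(0,w)+e\,\partial_uF(0,w)$.

We have $F(0,0)=0$ and $G'(0)=\kappa/(1-\kappa)$, whence $\partial_uF(0,0)=1$. For negative arguments every term of $G$ is positive. As $1-\kappa^2=0.36<1/e$,

$$\Omega(0)\ge e-\exp(0.36\,e)>0.$$

Consider any $k$ consecutive trials. A loss occurs among them with probability at most $k\varepsilon$. Both choice probabilities are bounded below uniformly in $\varepsilon$, so the number of switches from (v) to (c) among them tends to infinity in probability as $k$ grows. Apply Lemma 1 with $I=\{\varepsilon e/(1-\varepsilon)\}$. For $k$ large and then $\varepsilon$ small, the state after these trials is as close to $(0,0)$ as we wish, with probability as close to 1 as we wish.

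Consequently, for small $\varepsilon$, the expectation of (14) is at least $\varepsilon\,\Omega(0)/4$ on every trial after the $k$th. Summing over trials, and using the boundedness of $F$, gives $\liminf Ef_v(N)>\frac12$. ∎
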